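# ℓ₂-Relaxation with Informed Forecasters: Exact Gains and the Role of Covariance Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of $\ell_2$-relaxation treats a forecaster's deviation from her peers as noise. This paper asks what the method does when a few forecasters deviate because they are better informed. We work in a Gaussian factor model with $N$ forecasts and $T$ observations of comparable size, where each informed forecaster's signal dominates the tuning parameter and the tuning parameter dominates the sampling error. With homoskedastic noise and the sample variance-covariance (VC) matrix, $\ell_2$-relaxation asymptotically collects the share $T/(N+T)$ of the gain that these forecasters offer. With heteroskedastic noise the share has a closed form and can be negative. When the noise is homoskedastic and the total gain is small, we derive the share for a general class of rotation-equivariant VC estimators: it is one minus the relative squared error of the non-spiked eigenvalues. The best diagonal loading yields $2/(1+\sqrt{1+4N/T})$ and eigenvalue clipping yields one, although neither collects any of the gain without the relaxation. For diagonal noise covariance and a known number of factors, a simple VC correction collects the whole gain.

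## 1 Introduction

Forecast combination chooses weights for $N$ forecasts from a record of $T$ forecast errors. When $N$ is comparable to $T$, the classical weights of Bates and Granger (1969) are unreliable. Shi, Su and Xie (2025; SSX hereafter) propose the $\ell_2$-relaxation problem

$$
\min_{(w,\gamma)\in\mathbb R^{N+1}}\ \tfrac12\|w\|^2\quad\text{subject to}\quad w'\mathbf 1=1\ \text{ and }\ \|\widetilde\Sigma w+\gamma\mathbf 1\|_\infty\le\tau, \tag{1.1}
$$

where $\widetilde\Sigma$ estimates the VC matrix of the errors. Under latent groups, they show that the solution weights the members of each group almost equally.

Equal treatment is appropriate when differences within a group are noise. Suppose instead that a few forecasters know something their peers do not. Does (1.1) find them, and how much of their value does it collect? Its two ingredients pull in opposite directions. The sup-norm constraint reacts to a single exceptional forecaster, while the Euclidean objective resists giving her a large weight.

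We answer the question in a Gaussian factor model with $N/T\to c\in(0,\infty)$. The criterion is the *share* of the attainable improvement over the best groupwise equal weights. We have three findings for a few individually detectable informed forecasters and a suitable $\tau$.

1. With the sample VC matrix and homoskedastic noise, the share is $T/(N+T)$, whatever the strength of the information. With heteroskedastic noise, an informed forecaster of low variance can make the share negative (Theorem 1).
2. With homoskedastic noise and a small total gain, the share under a rotation-equivariant VC estimator is determined by two moments of its eigenvalues (Theorem 2). It equals one under eigenvalue clipping. For the sample, diagonally loaded and clipped estimators, no other choice of $\tau$ does better. Ridge and the classical weights based on these estimators collect nothing (Theorem 3).
3. With any diagonal noise covariance, removing the off-diagonal residual covariances restores the whole gain, small or not (Theorem 4).

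**Literature Review.** The closest works are SSX and its extensions to factor regressions by Shi and Wang (2025) and to synthetic control by Liao, Shi and Zheng (2025). In their theory, predictability comes from the common factors. The first two papers place the estimator within $o_p(N^{-1/2})$ of the loading space, which excludes the weights studied here. SSX also report numerical gains from using the estimators of Ledoit and Wolf (2004, 2020) in (1.1), but their theory does not distinguish among VC estimators. Chang, Ding, Shi and Zhang (2026) analyze the endpoint $\tau=0$ for portfolios and refine it with an estimate of the idiosyncratic covariance. To our knowledge, no earlier work gives the risk of (1.1) with informative idiosyncratic components, or quantifies its dependence on the VC estimator.

Sparse-plus-dense signals are the subject of Chernozhukov, Hansen and Liao (2017) and Fan, Masini and Medeiros (2023). They design $\ell_1$-penalized methods for that purpose, and we do not claim to outperform those methods. Several of our ingredients also have precedents. Candès and Tao (2007) note that the Dantzig selector is soft thresholding under an orthogonal design. Ćevid, Bühlmann and Meinshausen (2020) modify the spectrum of the design before sparse estimation. The implicit ridge penalty in Theorem 1 resembles the one in minimum-norm interpolation (Bartlett et al., 2020). The limits of rotation-equivariant regression are known from Dicker (2016) and Warmuth et al. (2024); Theorem 3(a) adapts that idea to serve as our benchmark.

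**Organization.** Section 2 sets up the problem, Section 3 presents the theory, and Section 4 tabulates the formulas. Section 5 concludes. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|a\|_A^2:=a'Aa$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. $\mathbb E_T$ is the sample mean, $P:=I-\mathbf 1\mathbf 1'/N$, and $\phi:=\sqrt{(\log N)/T}$.

## 2 Formulation

### 2.1 Informed Forecasters

The forecasts of $y_{t+1}$ follow
$$f_t=Z\eta_t+u_t,\qquad \operatorname{var}(u_t)=\Omega,$$
where the $N\times K$ matrix $Z$ is unknown. The leading case is a group membership matrix, but general loadings are allowed. The errors are $e_t:=y_{t+1}\mathbf 1-f_t$. All means are taken to be zero, and the sample VC matrix is $\widehat\Sigma:=\mathbb E_T[e_te_t']$.

The out-of-sample risk is $R(w):=w'\mathbb E[e_te_t']w$. Let $w^\circ$ minimize it subject to $w'\mathbf 1=1$, with minimum $R^\circ$. Let $R^Z$ be the minimum under the further restriction $w\in\operatorname{col}(Z)$, which in the leading case means equal weights within groups.

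Let $Q$ be the projection onto $\mathcal X:=\operatorname{col}(Z)^\perp$. The individual-specific part of the optimal weights is
$$\theta:=Qw^\circ .$$
When $\theta\ne0$, we evaluate a weight vector by its share
$$
\operatorname{Sh}(w):=\frac{R^Z-R(w)}{R^Z-R^\circ}.
$$
The best groupwise equal weights have share zero, and $w^\circ$ has share one.

**Example 1.** Let $y_{t+1}=\lambda_y'\eta_t+\bar\theta'u_t+u_{y,t+1}$, where $u_{y,t+1}$ is independent noise. Forecaster $i$ is *informed* if $\bar\theta_i\ne0$. The baseline simulation design of SSX has this form with $\bar\theta=0$ and $\Omega=\sigma^2I$.

### 2.2 Relaxation

Denote the solution to (1.1) by $\widehat w_\tau$. Here is the intuition for its behavior when $\widetilde\Sigma=\widehat\Sigma$, $\Omega=I$, and only forecaster $i$ is informed.

Write $S:=Q\widehat\Sigma Q$. The $i$th constraint roughly requires $(Sw)_i=\theta_i$. The shortest vector that meets this requirement is proportional to the $i$th column of $S$. That column has a diagonal entry near one, and the squares of its other entries add up to about $N/T$. Forecaster $i$ therefore receives only the fraction $1/(1+N/T)$ of her optimal weight. The rest of the requirement is met by peers who happen to be correlated with her in the sample.

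To state the general results, let $M$ be a nonrandom symmetric matrix that is positive definite on $\mathcal X$. Define the deterministic dual problem
$$
\alpha_\tau:=\arg\min_{\alpha\in\mathcal X}\Big\{\tfrac12\alpha'M\alpha-\alpha'\Omega\theta+\tau\|\alpha\|_1\Big\}. \tag{2.1}
$$
The appropriate $M$ depends on the VC estimator.

## 3 Theoretical Analysis

### 3.1 The Sample VC Matrix

All parameters other than $K$ may vary with $N$.

**Assumption 1.**

(a) $N/T\to c\in(0,\infty)$ and $K$ is fixed. $Z$ is nonrandom with bounded entries, $\mathbf 1\in\operatorname{col}(Z)$, and $\lambda_K(Z'Z/N)$ is bounded away from zero.

(b) The vectors $(y_{t+1},\eta_t,u_t)$ are i.i.d. centered Gaussian, and $\eta_t$ is independent of $u_t$. The eigenvalues of $\operatorname{var}(\eta_t)$ and $\Omega$ are bounded away from zero and infinity, $\operatorname{var}(y_{t+1})$ is bounded, and $R^\circ$ is bounded away from zero.

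**Assumption 2.** $\phi/\tau+\tau/\|\theta\|\to0$.

**Assumption 3.** Some $\bar\theta\in\mathbb R^N$ satisfies $\|\bar\theta-\theta\|=o(\|\theta\|)$ and $\tau\|\bar\theta\|_1=o(\|\theta\|^2)$.

Assumption 1 implies $\|\theta\|=O(1)$. The lower bound on $\tau$ in Assumption 2 is that of SSX. Assumption 3 says that the information is concentrated in individually detectable forecasters. In Example 1, suppose that Assumption 1 holds and that $\bar\theta$ has $n_0\ge1$ nonzero entries, each of order $a_0$, with $n_0a_0^2=O(1)$. Then Assumptions 2 and 3 hold whenever $\phi\ll\tau\ll a_0$ (see Appendix A.1).

Let $\Omega_Q:=Q\Omega Q$ and $\kappa_j:=\operatorname{tr}(\Omega^j)/T$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\widetilde\Sigma=\widehat\Sigma$. Set $M=\Omega_Q^2+\kappa_1\Omega_Q$ in (2.1).

(a) We have $\|Q\widehat w_\tau-S\alpha_\tau\|=o_p(\|\theta\|)$ and
$$
\operatorname{Sh}(\widehat w_\tau)=1-\frac{\|\theta-\Omega_Q\alpha_\tau\|_\Omega^2+\kappa_2\|\alpha_\tau\|_\Omega^2}{\|\theta\|_\Omega^2}+o_p(1).
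$$

(b) If Assumption 3 also holds and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N)$, then
$$
\operatorname{Sh}(\widehat w_\tau)=\sum_{i=1}^N\frac{\omega_i\theta_i^2}{\|\theta\|_\Omega^2}\left\{1-\frac{\kappa_1^2+\kappa_2}{(\omega_i+\kappa_1)^2}\right\}+o_p(1).
$$
In particular, if the $\omega_i$ are all equal,
$$\operatorname{Sh}(\widehat w_\tau)=\frac{T}{N+T}+o_p(1).$$

Part (a) requires neither sparsity nor uncorrelated noise. It identifies two costs of the sample VC matrix. The constant $\kappa_1$ acts as a ridge penalty that the user never imposed, and $\kappa_2$ measures the variance of the weight that leaks to other forecasters. Part (b) shows that these costs remain when $\tau$ is negligible relative to the signal.

**Remark 1.** An informed forecaster contributes negatively exactly when $\omega_i<\sqrt{\kappa_1^2+\kappa_2}-\kappa_1$. Let $N=T$, and let one informed forecaster have variance $\omega$ while all others have variance one. The limiting share is $1-2/(1+\omega)^2$. If $\omega<\sqrt2-1$, the relaxation does worse than the groupwise weights that ignore her information.

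### 3.2 Shrinkage VC Estimators

Let $\mathcal O$ be the group of orthogonal matrices $O$ with $OZ=Z$. A matrix statistic $A$ is *equivariant* if replacing every $e_t$ by $Oe_t$ turns $A$ into $OAO'$, for all $O\in\mathcal O$. A weight rule $w$ is equivariant if the same replacement turns it into $Ow$. Such procedures may use the true $Z$.

**Assumption 4.** $\Omega=\sigma^2I$ for a constant $\sigma^2$. The estimator $\widetilde\Sigma$ is symmetric and equivariant, $\|\widetilde\Sigma-\widehat\Sigma\|=O_p(1)$, and
$$N^{-1}\sum_{j>K}\lambda_j^k(\widetilde\Sigma)\to_p m_k\quad(k=1,2)$$
for constants $m_1$ and $m_2>0$.

**Theorem 2.** Suppose Assumptions 1, 2 and 4 hold. Suppose also that either $\|\theta\|\to0$, or $\widetilde\Sigma-\widehat\Sigma$ is a nonrandom multiple of $I$. Then (1.1) is feasible with probability approaching one (w.p.a.1), and the following hold.

(a) With $M=m_2Q$ in (2.1),
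$$\operatorname{Sh}(\widehat w_\tau)=\frac{2m_1\theta'\alpha_\tau-m_2\|\alpha_\tau\|^2}{\|\theta\|^2}+o_p(1).$$

(b) If Assumption 3 also holds, then $\operatorname{Sh}(\widehat w_\tau)\to_p s^*:=(2\sigma^2m_1-\sigma^4)/m_2$. Equivalently,
$$
\operatorname{Sh}(\widehat w_\tau)=1-\frac{\sum_{j>K}\{\lambda_j(\widetilde\Sigma)-\sigma^2\}^2}{\sum_{j>K}\lambda_j^2(\widetilde\Sigma)}+o_p(1).
$$

Thus the share that is lost equals the relative squared error of the non-spiked eigenvalues. The shrinkage rule may be data-driven and need not be smooth.

**Example 2 (Diagonal loading).** Let $\widetilde\Sigma=\widehat\Sigma+\rho\sigma^2I$ for a constant $\rho\ge0$. Up to a rescaling of $\tau$, this is linear shrinkage with a fixed intensity. Here $m_1=\sigma^2(1+\rho)$ and $m_2=\sigma^4\{(1+\rho)^2+c\}$, so
$$s^*=\frac{1+2\rho}{(1+\rho)^2+c}.$$
The maximum is attained at $\rho(1+\rho)=c$ and equals $2/(1+\sqrt{1+4c})$. For large $c$, loading raises the share from order $c^{-1}$ to order $c^{-1/2}$.

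**Example 3 (Eigenvalue clipping).** Following Laloux et al. (2000), keep the $\bar K$ largest eigenvalues of $\widehat\Sigma$ and replace the others by their average. Any nonrandom $\bar K$ with $K\le\bar K=o(N)$ gives $m_1=\sigma^2$ and $m_2=\sigma^4$, so $s^*=1$. Neither the groups nor their exact number is needed.

The next theorem asks whether shrinkage would suffice without the relaxation, and whether better tuning would suffice without shrinkage.

**Theorem 3.** Suppose Assumption 1 holds, $\Omega=\sigma^2I$, and $0<\|\theta\|\to0$.

(a) Every equivariant weight rule $w$ has $\operatorname{Sh}(w)\le o_p(1)$.

(b) Suppose Assumption 4 holds with $m_1\ge\sigma^2$, and Assumptions 2 and 3 hold for some sequence $\tau_0$. Then
$$\sup_{\tau}\operatorname{Sh}(\widehat w_\tau)\to_p s^*,$$
where the supremum is over all $\tau\ge0$ at which (1.1) is feasible.

Part (a) covers cross-validated ridge and the classical weights computed from any invertible equivariant VC estimator. It also covers (1.1) with such an estimator when the sup-norm is replaced by the Euclidean norm. The sup-norm is therefore what finds the informed forecasters. By part (b), even a $\tau$ chosen with knowledge of the true risk cannot lift the sample VC matrix above $T/(N+T)$.

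Our last result allows heteroskedasticity and does not require $\|\theta\|\to0$. Let $\Xi$ be what remains of $P\widehat\Sigma P$ after its first $K-1$ principal components are removed. In the spirit of Fan, Liao and Mincheva (2013), discard its off-diagonal entries:
$$
\widetilde\Sigma=\widehat\Sigma-\Xi+\operatorname{diag}(\Xi). \tag{3.1}
$$

**Theorem 4.** Suppose Assumptions 1–3 hold, $\Omega$ is diagonal, and $\widetilde\Sigma$ is given by (3.1). Then (1.1) is feasible w.p.a.1 and $\operatorname{Sh}(\widehat w_\tau)\to_p1$.

**Remark 2.** The proofs locate $\widehat w_\tau$ by matching a feasible point with a dual lower bound. The delicate step is feasibility, which needs a sup-norm bound of order $\phi$ for a VC estimator with no explicit formula. We solve the constraints exactly in at most two directions of $\mathcal X$, and equivariance makes the remaining residual spherical. For Theorem 3(b), we show that a nonnegative share forces all but $o_p(N)$ constraints to be slack.

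## 4 Numerical Illustration

Table 1 evaluates the limits under the conditions of Theorem 3. Its entries come from the formulas, not from simulation.

**Table 1. Limiting share of the informed forecasters' gain**

| $N/T$ | 0.5 | 1 | 2 | 6 | 20 |
|---|---|---|---|---|---|
| Any equivariant weight rule (upper bound) | 0 | 0 | 0 | 0 | 0 |
| Relaxation, sample VC | 0.667 | 0.500 | 0.333 | 0.143 | 0.048 |
| Relaxation, best diagonal loading | 0.732 | 0.618 | 0.500 | 0.333 | 0.200 |
| Relaxation, clipped eigenvalues | 1 | 1 | 1 | 1 | 1 |

In the box office application of SSX, the risk likewise falls from the sample VC matrix to linear shrinkage and then to nonlinear shrinkage. Our results supply one possible mechanism. We have not verified Assumption 4 for the kernel-based nonlinear shrinkage estimator used there.

## 5 Conclusion

Although $\ell_2$-relaxation was designed to equalize weights, it responds to individually informed forecasters. The VC estimator determines how much of their value it collects. With homoskedastic noise and a small total gain, eigenvalue clipping alone collects none of it, the relaxation alone collects $T/(N+T)$, and the two together collect all of it.

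Our proofs use Gaussian i.i.d. observations, a fixed number of strong factors, and proportional $N$ and $T$. Serial dependence and the regime $N/T\to\infty$ remain open.

## A Technical Appendix

**Additional Notation.** Let $r:=\|\theta\|$, $p:=N-K$, $D:=\widetilde\Sigma-\widehat\Sigma$ and $G:=Q\widetilde\Sigma Q$. Matrices that act on a subspace are inverted on that subspace. Assumption 1 is maintained throughout. The standard facts (F1)–(F4) are listed in A.5.

### A.1 Optimization Formulation

Let the $K-1$ columns of $L$ span $\operatorname{col}(Z)\cap\mathbf 1^\perp$, with $L'L=NI$. Terms involving $L$ are absent if $K=1$. We have $L=ZA_0$ with $\|A_0\|=O(1)$, so $L$ has bounded entries. Since $I-Q=(\mathbf 1\mathbf 1'+LL')/N$, every vector $a$ satisfies
$$
\|Qa\|_1=O(\|a\|_1),\qquad \|(I-Q)a\|=O(\|a\|_1/\sqrt N). \tag{A.1}
$$

Any weight vector can be written as $w=(\mathbf 1+Lb)/N+x$, with $b=L'w$ and $x=Qw$. Then $\|w\|^2=(1+\|b\|^2)/N+\|x\|^2$. The coordinates of $w^\circ$ are $(b^\circ,\theta)$, and those of $\widehat w_\tau$ are $(\hat b,\hat x)$.

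Define $h_t:=L'f_t/N$, $v_t:=Qu_t$ and $\varepsilon_t:=w^{\circ\prime}e_t$. Then
$$
e_t=(\varepsilon_t+b^{\circ\prime}h_t+\theta'v_t)\mathbf 1-Lh_t-v_t. \tag{A.2}
$$
The first-order condition for $w^\circ$ and Gaussianity make $\varepsilon_t$ independent of $(h_t,v_t)$.

For a unit vector $b$, we have $1=b'L'ZA_0b/N\le\|A_0\|\,\|Z'Lb/N\|$. Hence the eigenvalues of $\Psi:=\operatorname{var}(h_t)$, which are bounded, are also bounded away from zero. Moreover, $\operatorname{cov}(h_t,v_t)=L'\Omega Q/N$ has norm $O(N^{-1/2})$. As $w'e_t=\varepsilon_t-(b-b^\circ)'h_t-(x-\theta)'v_t$, we obtain, uniformly in $w$,
$$
R(w)-R^\circ=\{1+O(N^{-1/2})\}\big(\|b-b^\circ\|_\Psi^2+\|x-\theta\|_\Omega^2\big). \tag{A.3}
$$
The factor in braces is exactly one when $\Omega=\sigma^2I$. Taking $w=\mathbf 1/N$ shows that $\|b^\circ\|+r=O(1)$. Minimizing over $b$ at $x=0$ gives $R^Z-R^\circ=\{1+o(1)\}\|\theta\|_\Omega^2$.

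In Example 1, $\operatorname{cov}(v_t,\varepsilon_t)=0$ reads $Q\Omega(\bar\theta-w^\circ)=0$. Therefore $\|\bar\theta-w^\circ\|=O(\|(I-Q)(\bar\theta-w^\circ)\|)$, and (A.1) gives
$$\|\bar\theta-\theta\|=O\big((1+n_0a_0)/\sqrt N\big)=o(\sqrt{n_0}\,a_0).$$
Together with $\tau\|\bar\theta\|_1=o(n_0a_0^2)$, this verifies the claim following Assumption 3.

**Lemma A1.** Let $W$ be the sample second moment of $T$ i.i.d. $N(0,\Gamma)$ vectors of dimension $O(T)$. Let $B$ be nonrandom and symmetric, with $\|B\|+\|\Gamma\|=O(1)$. Uniformly over nonrandom unit vectors $a_1,a_2$ and $2\le q\le T$, the variables
$$
a_1'(W-\Gamma)a_2\quad\text{and}\quad a_1'\{WBW-\Gamma B\Gamma-T^{-1}\operatorname{tr}(B\Gamma)\Gamma\}a_2
$$
have $L^q$ norms $O(\sqrt{q/T})$.

**Proof.** Gaussian fourth moments give
$$\mathbb E[WBW]=(1+T^{-1})\Gamma B\Gamma+T^{-1}\operatorname{tr}(B\Gamma)\Gamma.$$
Write $W=\Gamma^{1/2}X'X\Gamma^{1/2}/T$ with $X$ standard Gaussian. The gradients of the two variables with respect to the entries of $X$ have Euclidean norms $O(T^{-1/2})(1+\|X\|/\sqrt T)^3$. Apply (F1). ∎

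Define $\widehat\Psi:=\mathbb E_T[h_th_t']$, $C:=\mathbb E_T[h_tv_t']$ and $g:=\mathbb E_T[v_t\varepsilon_t]$, and note that $S=\mathbb E_T[v_tv_t']$. The norms of $S$, $C$ and $\widehat\Psi^{-1}$ are $O_p(1)$. Apply Lemma A1 to $(\varepsilon_t,h_t,v_t)$, using $q=\log N$ for maxima. For nonrandom $a$, this gives
$$
\|g\|_\infty+\|C\|_\infty+\|S-\Omega_Q\|_\infty+\|(S-\Omega_Q)\theta\|_\infty=O_p(\phi),\qquad \|Ca\|=O_p(N^{-1/2})\|a\|. \tag{A.4}
$$

By (A.2), the two components of the constraint vector are
$$
L'\widetilde\Sigma w/N=\widehat\Psi(b-b^\circ)+C(x-\theta)+\{L'Dw/N-\mathbb E_T[h_t\varepsilon_t]\}, \tag{A.5}
$$
$$
Q\widetilde\Sigma w=Gx-S\theta-g+C'(b-b^\circ)+QD(\mathbf 1+Lb)/N. \tag{A.6}
$$
Suppose $\|D\|=O_p(1)$. Uniformly in $w$, the term in braces in (A.5) is then $O_p(N^{-1/2})(1+\|w\|)$, and
$$
\|Q\widetilde\Sigma w-(Gx-\Omega_Q\theta)\|_\infty\le O_p(\phi)(1+\|b\|). \tag{A.7}
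$$
Finally, any $w$ feasible for (1.1) satisfies
$$
|a'\widetilde\Sigma w|\le\tau\|a\|_1\quad\text{whenever }a'\mathbf 1=0. \tag{A.8}
$$

### A.2 Convergence via the Dual Problem

In this subsection, $M=QMQ$ is nonrandom, and its eigenvalues on $\mathcal X$ are bounded away from zero and infinity. Put $\alpha_0:=M^{-1}\Omega_Q\theta$.

**Lemma A2.** Suppose Assumption 2 holds and $\|D\|=O_p(1)$. Suppose every nonrandom sequence $a\in\mathcal X$ with $\|a\|=O(r)$ satisfies the following conditions.

(i) $\|Ga\|^2=a'Ma+o_p(r^2)$ and $\|CGa\|=o_p(r)$.

(ii) Some random $x_a\in\mathcal X$ has $\|x_a-Ga\|=o_p(r)$ and $\|Gx_a-Ma\|_\infty=O_p(\phi)$.

Then (1.1) is feasible w.p.a.1, $\|\hat x-G\alpha_\tau\|+\|\hat b-b^\circ\|=o_p(r)$, and
$$
\operatorname{Sh}(\widehat w_\tau)=1-\|G\alpha_\tau-\theta\|_\Omega^2/\|\theta\|_\Omega^2+o_p(1). \tag{A.9}
$$

**Proof.** Write $\alpha=\alpha_\tau$. Its optimality condition is $\Omega_Q\theta-M\alpha=\tau Qs$ for some $s$ with $\|s\|_\infty\le1$ and $s'\alpha=\|\alpha\|_1$. Hence
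$$
\alpha'\Omega_Q\theta-\tau\|\alpha\|_1=\alpha'M\alpha. \tag{A.10}
$$
This implies $\|\alpha\|=O(r)$ and $\tau\|\alpha\|_1=O(r^2)$, so $\phi\|\alpha\|_1=o(r^2)$.

*A feasible point.* Let $\delta_N:=\sqrt{\phi/\tau}$ and $a:=(1-\delta_N)\alpha+\delta_N\alpha_0$. Then $Ma-\Omega_Q\theta=-(1-\delta_N)\tau Qs$. Let $\check w$ have coordinates $(\check b,x_a)$, where
$$\widehat\Psi(\check b-b^\circ)+C(x_a-\theta)=-(1-\delta_N)\tau L's/N.$$
We have $\check b=O_p(1)$. Since $P=LL'/N+Q$, it follows from (A.5), (A.7) and (ii) that
$$\|P\widetilde\Sigma\check w+(1-\delta_N)\tau Ps\|_\infty=O_p(\phi)=o_p(\delta_N\tau).$$
Multiples of $\mathbf 1$ are absorbed by $\gamma$, so $\check w$ is feasible w.p.a.1. By (i), (ii) and $N^{-1}=o(r^2)$,
$$
\|\hat x\|^2\le\|\widehat w_\tau\|^2\le\|\check w\|^2=\alpha'M\alpha+o_p(r^2). \tag{A.11}
$$

*A matching bound.* Apply (A.8) to the columns of $L/N$ and use (A.5):
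$$
\widehat\Psi(\hat b-b^\circ)=-C(\hat x-\theta)+O_p(\tau). \tag{A.12}
$$
In particular, $\hat b=O_p(1)$. Now apply (A.8) to $\alpha$, and use (A.7) and (A.10):
$$\alpha'G\hat x\ge\alpha'\Omega_Q\theta-\{\tau+O_p(\phi)\}\|\alpha\|_1=\alpha'M\alpha-o_p(r^2).$$
Together with (A.11) and (i), this yields
$$\|\hat x-G\alpha\|^2=\|\hat x\|^2-2\alpha'G\hat x+\|G\alpha\|^2=o_p(r^2).$$
By (i) and (A.4), the right side of (A.12) is then $o_p(r)$. Finally, (A.3) gives (A.9). ∎

**Lemma A3.** Suppose Assumptions 2 and 3 hold.

(a) If $\Omega=\sigma^2I$ and $M=m_2Q$, then $\|\alpha_\tau-\sigma^2\theta/m_2\|=o(r)$.

(b) If $\Omega$ is diagonal and $M=\Omega_Q^2+\kappa\Omega_Q$ with $0\le\kappa=O(1)$, then $\alpha_\tau$ is within $o(r)$ of both $\alpha_0=(\Omega_Q+\kappa Q)^{-1}\theta$ and $(\Omega+\kappa I)^{-1}\theta$.

**Proof.** Up to a constant, the objective in (2.1) is $\frac12\|\alpha-\alpha_0\|_M^2+\tau\|\alpha\|_1$. Hence every $\bar\alpha\in\mathcal X$ satisfies
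$$\|\alpha_\tau-\alpha_0\|_M^2\le\|\bar\alpha-\alpha_0\|_M^2+2\tau\|\bar\alpha\|_1.$$
For (a), take $\bar\alpha=\sigma^2Q\bar\theta/m_2$ and use (A.1).

For (b), take $\bar\alpha=Qd$ with $d=(\Omega+\kappa I)^{-1}\bar\theta$. Diagonality gives $\|d\|_1=O(\|\bar\theta\|_1)$. By (A.1) and $\tau\sqrt N\to\infty$, we have $\tau\|\bar\alpha\|_1=o(r^2)$ and $\|\bar\alpha-d\|=o(r)$. Therefore $(\Omega_Q+\kappa Q)\bar\alpha=Q\bar\theta+o(r)=\theta+o(r)$, so $\|\bar\alpha-\alpha_0\|=o(r)$. ∎

### A.3 Equivariant Statistics

In this subsection, $\Omega=\sigma^2I$.

**Lemma A4.** Let $A=QAQ$ be a symmetric equivariant statistic. Suppose either that $r\to0$ or that $A$ is a function of $(h_t,v_t)_{t\le T}$. For every $\delta>0$ there is $\nu>0$ with the following property. For any nonrandom family of at most $e^{\nu N}$ subspaces of $\mathcal X$, each of dimension at most $\nu N$, w.p.a.1
$$|a_1'Aa_2-p^{-1}\operatorname{tr}(A)\,a_1'a_2|\le\delta\|A\|\,\|a_1\|\,\|a_2\|$$
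for all $a_1,a_2$ that lie in a common member of the family.

**Proof.** Let $\mathbb P_0$ be the law of the sample when $\theta'v_t$ is deleted from (A.2). Under $\mathbb P_0$ the sample is $\mathcal O$-invariant. Thus $A$ has the same law as $OAO'$, where $O$ is an independent Haar element of $\mathcal O$.

Condition on $A$. For a unit vector $a\in\mathcal X$, the vector $O'a$ is uniform on the sphere of $\mathcal X$. On that sphere, $z\mapsto z'Az$ is $2\|A\|$-Lipschitz with mean $\operatorname{tr}(A)/p$.

The unit sphere of each subspace has a $1/4$-net of size at most $9^{\nu N}$. The norm of a symmetric form is at most twice its maximum absolute value on such a net. By (F2), the event $\mathcal B$ that the conclusion fails satisfies
$$\mathbb P_0(\mathcal B)\le2(9e)^{\nu N}\exp(-c_0p\delta^2/16)\le e^{-c_1N}$$
for some $c_1>0$, when $\nu$ is small and $N$ is large.

If $A$ depends only on $(h_t,v_t)_{t\le T}$, then $\mathbb P(\mathcal B)=\mathbb P_0(\mathcal B)$. If $r\to0$, then $\operatorname{KL}(\mathbb P\|\mathbb P_0)=T\sigma^2r^2/(2R^\circ)=o(N)$, and (F3) gives $\mathbb P(\mathcal B)\to0$. ∎

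**Lemma A5.** If $\|D\|=O_p(1)$, then $\operatorname{tr}(G^k)=\sum_{j>K}\lambda_j^k(\widetilde\Sigma)+O_p(1)$ for $k=1,2$.

**Proof.** Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $G$ on $\mathcal X$, and write $\lambda_j=\lambda_j(\widetilde\Sigma)$. Cauchy interlacing gives $\lambda_j\ge\mu_j\ge\lambda_{j+K}$. Also $\lambda_N\ge-\|D\|$, and $\|G\|\le\|S\|+\|D\|=O_p(1)$. For $j\le p-K$ we have $0\le\mu_j-\lambda_{j+K}\le\mu_j-\mu_{j+K}$. Telescoping yields
$$\sum_{j\le p}|\mu_j-\lambda_{j+K}|\le3K(\|G\|+\|D\|).$$
All the eigenvalues in this sum are uniformly $O_p(1)$, which proves the claim. ∎

The first two Marchenko–Pastur moments are $\operatorname{tr}(S)/N\to_p\sigma^2$ and $\operatorname{tr}(S^2)/N\to_p\sigma^4(1+c)$. Combined with Lemma A5 and $\lambda_{K+1}(\widehat\Sigma)\le\|S\|$, they verify Assumption 4 and the values of $(m_1,m_2)$ in Examples 2 and 3.

### A.4 Proofs of the Main Theorems

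**Proof of Theorem 1. Part (a).** Here $G=S$. Apply Lemma A1 to $(h_t,v_t)$ with $B=\operatorname{diag}(0,Q)$, and use $\operatorname{tr}(\Omega_Q^j)=\operatorname{tr}(\Omega^j)+O(1)$. For nonrandom $a\in\mathcal X$ with $\|a\|=O(r)$, we obtain
$$a'S^2a=a'Ma+o_p(r^2),\qquad \|CSa\|=o_p(r),\qquad\|(S^2-M)a\|_\infty=O_p(\phi).$$
Lemma A2 therefore applies with $x_a=Sa$. A second use of Lemma A1, now with $B=\operatorname{diag}(0,\Omega_Q)$, gives
$$\|S\alpha_\tau-\theta\|_\Omega^2=\alpha_\tau'(\Omega_Q^3+\kappa_2\Omega_Q)\alpha_\tau-2\theta'\Omega_Q^2\alpha_\tau+\|\theta\|_\Omega^2+o_p(r^2).$$
Substitution into (A.9) proves (a).

**Part (b).** By Lemma A3(b), we may replace $\alpha_\tau$ by $\alpha_0$, for which $\theta-\Omega_Q\alpha_0=\kappa_1\alpha_0$. The numerator in (a) becomes
$$(\kappa_1^2+\kappa_2)\|(\Omega+\kappa_1I)^{-1}\theta\|_\Omega^2+o(r^2).$$
If $\Omega=\sigma^2I$, then $\kappa_j=\sigma^{2j}N/T$, and the expression in braces in (b) equals $T/(N+T)$. ∎

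**Proof of Theorem 2.** Fix a nonrandom $a\in\mathcal X$ with $\|a\|=O(r)$. Let $\Pi$ be the projection onto $\mathcal V:=\operatorname{span}\{\theta,a\}$. Apply Lemma A4 to $G$, $G^2$ and $GC'CG$, the last of which has trace $O_p(1)$. With Lemma A5, this gives
$$
\|\Pi G^k\Pi-m_k\Pi\|=o_p(1)\quad(k=1,2),\qquad\|CG\Pi\|=o_p(1). \tag{A.13}
$$
Condition (i) of Lemma A2 follows.

For condition (ii), set $\tilde a:=m_2(\Pi G^2\Pi)^{-1}a\in\mathcal V$, with $\tilde a:=0$ if the inverse does not exist. Put $x_a:=G\tilde a$. By (A.13), $\|x_a-Ga\|=o_p(r)$, and w.p.a.1
$$Gx_a-m_2a=(I-\Pi)G^2\tilde a=:d.$$
Any $O\in\mathcal O$ that fixes $\mathcal V$ pointwise fixes $\theta$, and so preserves the law of the sample by (A.2). It leaves $\tilde a$ unchanged and sends $d$ to $Od$. Given its norm, $d$ is therefore uniform on a sphere in $\mathcal X\cap\mathcal V^\perp$, a space of dimension at least $p-2$. By (F2) and a union bound,
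$$\|d\|_\infty=O_p\big(\sqrt{(\log N)/N}\big)\|d\|=O_p(\phi).$$

Lemma A2 now applies. With $a=\alpha_\tau$, (A.13) gives
$$\|G\alpha_\tau-\theta\|^2=m_2\|\alpha_\tau\|^2-2m_1\theta'\alpha_\tau+r^2+o_p(r^2).$$
This proves (a), and Lemma A3(a) gives (b). ∎

**Proof of Theorem 3.** By the exact form of (A.3),
$$
\operatorname{Sh}(w)=\frac{2\theta'x-\|x\|^2}{r^2}-\frac{\|b-b^\circ\|_\Psi^2}{\sigma^2r^2}. \tag{A.14}
$$

**Part (a).** Let $A:=xx'/\|x\|^2$, with $A:=0$ if $x=0$. Then (A.14) is at most $\theta'A\theta/r^2$. Since $\operatorname{tr}(A)\le1$, Lemma A4 shows that this is $o_p(1)$.

**Part (b).** Theorem 2 at $\tau_0$ gives the lower bound. Since $s^*>0$, it suffices for the upper bound to consider the feasible $\tau$ with $\operatorname{Sh}(\widehat w_\tau)\ge0$. All orders below are uniform over these $\tau$. By (A.14), they satisfy $\|\hat x\|\le2r$ and $\|\hat b-b^\circ\|=O(r)$.

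*Step 1: few constraints bind.* Given $(\varepsilon_t)_{t\le T}$, the vector $g$ is $N(0,\varsigma^2Q/T)$, where $\varsigma^2=\sigma^2\mathbb E_T[\varepsilon_t^2]$ is bounded away from zero w.p.a.1. On an enlarged probability space, write $g=\varsigma Qz/\sqrt T$ with $z\sim N(0,I_N)$. By (A.6),
$$\widetilde\Sigma\widehat w_\tau+\hat\gamma\mathbf 1=\varsigma T^{-1/2}(\zeta-z+d),$$
where $\zeta\in\operatorname{col}(Z)$ and $\|d\|=O_p(1+r\sqrt T)=o_p(\sqrt N)$.

Fix $\delta>0$. Only $o_p(N)$ indices have $|d_i|>\delta$. Every other binding index satisfies $|z_i-\zeta_i^\pm|\le\delta$ for one of the two vectors $\zeta^\pm:=\zeta\pm\tau\sqrt T\,\mathbf 1/\varsigma$, both of which lie in $\operatorname{col}(Z)$.

The slabs $\{(a,z_0)\in\mathbb R^K\times\mathbb R:|z_0-a'\beta|\le\delta\}$, indexed by $\beta\in\mathbb R^K$, have finite Vapnik–Chervonenkis dimension. Each contains $(Z_{i\cdot}',z_i)$ with probability at most $\delta$. By (F4), at most $2\delta N+o_p(N)$ constraints bind. As $\delta$ is arbitrary, their number is $o_p(N)$. In particular, $\tau=0$ is excluded w.p.a.1.

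*Step 2: representation of the weights.* The constraints of (1.1) are linear, so Lagrange multipliers exist. They give $P\widehat w_\tau=P\widetilde\Sigma\hat\alpha$, where $\mathbf 1'\hat\alpha=0$ and $\hat\alpha$ is supported on the binding constraints. Write $\hat\alpha=L\beta/N+a$ with $a=Q\hat\alpha$. Multiplying by $Q$ and by $L'/N$ gives
$$\hat x=Ga+(C'+QDL/N)\beta,$$
$$\hat b/N=(\widehat\Psi+L'DL/N^2)\beta+(C+L'DQ/N)a.$$

Consider the subspaces spanned by $\theta$ and $\lfloor\nu'N\rfloor$ columns of $Q$. There are at most $(e/\nu')^{\nu'N}$ of them. For any $\delta$, Lemma A4 applies to this family when $\nu'$ is small enough. By Step 1, w.p.a.1 the vector $a$ lies in one of these subspaces. Taking $A=C'C$, $G$ and $G^2$ in turn yields
$$\|Ca\|=o_p(1)\|a\|,\qquad\|Ga\|^2=\{m_2+o_p(1)\}\|a\|^2,$$
$$\theta'G^ka=m_k\theta'a+o_p(r)\|a\|\quad(k=1,2).$$

The equation for $\hat b$ now gives $\|\beta\|=o_p(1)\|a\|+O_p(N^{-1})$. The equation for $\hat x$ and the bound $\|\hat x\|\le2r$ then give $\|a\|=O_p(r)$ and $\hat x=Ga+o_p(r)$.

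Put $\ell:=m_2\theta'a/(\sigma^2r^2)$. By (A.14) and $\|a\|\ge|\theta'a|/r$,
$$
\operatorname{Sh}(\widehat w_\tau)\le\frac{2\sigma^2m_1\ell-\sigma^4\ell^2}{m_2}+o_p(1). \tag{A.15}
$$

*Step 3: $\ell\le1+o_p(1)$.* If $\tau\ge\tau_0$, then $\widehat w_{\tau_0}$ is feasible at $\tau$. By (A.11) and Lemma A3(a),
$$\|\hat x\|^2\le\|\widehat w_{\tau_0}\|^2\le\sigma^4r^2/m_2+o_p(r^2).$$
Hence $m_2\|a\|\le\sigma^2r+o_p(r)$, and $\ell\le1+o_p(1)$ by Cauchy–Schwarz.

If $\tau<\tau_0$, apply (A.7) and (A.8) to $Q\bar\theta$:
$$|\bar\theta'Q(G\hat x-\sigma^2\theta)|\le\{\tau_0+O_p(\phi)\}\|Q\bar\theta\|_1=o_p(r^2).$$
Since $\|Q\bar\theta-\theta\|=o(r)$, we get $\theta'G\hat x=\sigma^2r^2+o_p(r^2)$. Step 2 gives $\theta'G\hat x=m_2\theta'a+o_p(r^2)$, so $\ell=1+o_p(1)$.

The quadratic in (A.15) increases up to $\ell=m_1/\sigma^2\ge1$ and equals $s^*$ at $\ell=1$. This proves the upper bound. ∎

**Proof of Theorem 4.** Let $H$ and $V$ have rows $h_t'$ and $v_t'$, and put $F:=HL'+V$, so that $P\widehat\Sigma P=F'F/T$. Let $\widehat\Pi$ project onto the first $K-1$ left singular vectors of $F$, and let $\Pi_H$ project onto $\operatorname{col}(H)$. Then $\Xi=F'(I-\widehat\Pi)F/T$.

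The Eckart–Young theorem gives $\|(I-\widehat\Pi)F\|\le\|V\|$. Thus $\|\Xi\|\le\|S\|$ and $\|D\|=O_p(1)$. It also follows that $\|(I-\widehat\Pi)H\|\le2\|V\|/\sqrt N=O_p(1)$. The singular values of $H$ are of order $\sqrt T$ and the two projections have equal rank, so
$$\|\widehat\Pi-\Pi_H\|=O_p(N^{-1/2}).$$

The columns of $F$ have norms $O_p(\sqrt T)$ uniformly. By (A.1) and (A.4), uniformly in $i$,
$$\Xi_{ii}=S_{ii}-C_{\cdot i}'\widehat\Psi^{-1}C_{\cdot i}+O_p(N^{-1/2})=\Omega_{ii}+O_p(\phi).$$
Since $FQ=V$, we have in spectral norm
$$G=V'\widehat\Pi V/T+Q\operatorname{diag}(\Xi)Q=\Omega_Q+C'\widehat\Psi^{-1}C+o_p(1).$$
Therefore $\|G^{-1}\|=O_p(1)$ on $\mathcal X$. By (A.4), $\|(G-\Omega_Q)a\|=o_p(1)\|a\|$ for nonrandom $a\in\mathcal X$.

Together with (A.4), this gives condition (i) of Lemma A2 for $M=\Omega_Q^2$. For condition (ii), take $x_a=G^{-1}\Omega_Q^2a$. Then $Gx_a=Ma$ exactly, and
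$$x_a-\Omega_Qa=G^{-1}(\Omega_Q-G)\Omega_Qa=o_p(r).$$
Lemma A3(b) with $\kappa=0$ gives $G\alpha_\tau=\theta+o_p(r)$, and (A.9) completes the proof. ∎

### A.5 Standard Inequalities

Below, $c_0$ and $C_0$ are positive absolute constants.

**(F1)** If $X$ is standard Gaussian, $f$ is a polynomial and $q\ge2$, then
$$\|f(X)-\mathbb Ef(X)\|_{L^q}\le C_0\sqrt q\,\big\|\,\|\nabla f(X)\|\,\big\|_{L^q}$$
(Pisier, 1986). A standard Gaussian $T\times n$ matrix satisfies $(\mathbb E\|X\|^q)^{1/q}\le C_0(\sqrt T+\sqrt n+\sqrt q)$ (Vershynin, 2018, Section 4.4).

**(F2)** If $z$ is uniform on the unit sphere of $\mathbb R^p$ and $f$ is 1-Lipschitz, then $\mathbb P(|f(z)-\mathbb Ef(z)|>\delta)\le2e^{-c_0p\delta^2}$ (Vershynin, 2018, Section 5.1).

**(F3)** For any event $\mathcal B$,
$$\mathbb P(\mathcal B)\log\{1/\mathbb P_0(\mathcal B)\}\le\operatorname{KL}(\mathbb P\|\mathbb P_0)+\log2.$$
This follows from the data processing inequality applied to the indicator of $\mathcal B$.

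**(F4)** For independent $X_1,\dots,X_N$ and a class of sets of Vapnik–Chervonenkis dimension $k$,
$$\mathbb E\sup_{\mathcal A}\Big|\sum_{i\le N}\big\{1(X_i\in\mathcal A)-\mathbb P(X_i\in\mathcal A)\big\}\Big|\le C_0\sqrt{kN}.$$
See Vershynin (2018, Section 8.3). The symmetrization proof given there does not require identical distributions.
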